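\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\On}{\mathbf{Online}}
\newcommand{\Opt}{\mathbf{OPT}}
\newcommand{\Off}{\mathbf{Off}}
\newcommand{\Spare}{\mathbf{Spare}}

\begin{document}

\title{On Long-Run Competitiveness of Dynamic Replication\\ with Distinct Storage Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online replication of a data object among servers with distinct storage cost rates and a uniform transfer cost. Zuo, Tang, Lee and Cai gave a $3$-competitive algorithm and a lower bound above $2$. Their lower bound uses a single request and an expensive initial server. We ask how far deterministic algorithms can be improved when an additive constant is allowed, or when the object starts at a cheapest server. Scale the lowest rate to $1$, and let $a\le b$ be the rates of the two least costly servers whose rates exceed $1$. We prove that the optimal ratio is exactly $2+\frac1{a+b}$ if $a\ge5$ and $b\ge3a$, and also if $a\ge8$ and at least two servers have rate $1$. Whenever $a>16$, it lies between $2+\frac{1-16/a}{a+b}$ and $2+\frac1{a+b}$. For every max/min rate ratio $\gamma>2$, we exhibit a system with no $2$-competitive algorithm, so the known range $\gamma\le2$ cannot be extended. We also give an algorithm that is $\frac73$-competitive for arbitrary rates, with an additive term of at most one transfer. Hence the worst-case optimal ratio over all systems lies between $\frac{33}{16}$ and $\frac73$.
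\end{abstract}

\section{Introduction}

A service running at several sites pays to store its data and pays again to move them. A local copy makes later accesses free, but it is charged for as long as it is kept. If this were the only consideration, each site could solve its own rent-or-buy problem. The sites are coupled because the last copy of an object can never be deleted. When storage prices differ, it matters where that copy is left.

In this paper, we study what this coupling costs over long request sequences. An online algorithm can protect itself against a long silence by retaining a copy at a cheap server, even while other servers hold copies. The protection is wasted if the silence never comes. We show that for broad families of rates no deterministic algorithm can profit from giving it up, and we find its exact price.

\medskip
\noindent\textbf{Related work.}
For identical storage rates, Zuo, Tang and Lee gave a deterministic $2$-competitive algorithm as a special case of an algorithm with predictions \cite{pred}, and a randomized $(1+\frac{\sqrt2}{2})$-competitive algorithm \cite{rand}. Wang \emph{et al.} \cite{wang21,wang23} considered distinct rates, with the object initially at the cheapest server. They proved a lower bound of $2$ and claimed a matching algorithm. Counterexamples to that claim appear in \cite{pred,source}.

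The closest work is that of Zuo, Tang, Lee and Cai \cite{source}. They allow any initial server and obtain the ratio $\max\{2,\min\{\gamma,3\}\}$ with no additive term, where $\gamma$ is the max/min rate ratio. They note that a benchmark with a permanent copy at the cheapest server is $3$-competitive. They also prove a lower bound above $2$ for two servers with $\gamma>4$. In that construction the object starts at the expensive server and only one request is made. It therefore leaves open whether ratio $2$ is attainable in the setting of Wang \emph{et al.}, or with the additive constant customary in competitive analysis \cite{book}.

Our lower bounds compare an algorithm with an average of several offline strategies, an idea familiar from the $k$-server lower bound \cite{mms}. Our upper bounds use the break-even rule of ski rental \cite{ski}, draining credits as in file caching \cite{young}, and a primal-dual style of accounting \cite{bn}. From \cite{pred,source} we take the idea of supplementing timed regular copies with one further copy that preserves the object.

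We make the following contributions. The lowest rate is scaled to $1$, and $a\le b$ are the two smallest rates above $1$, counted with multiplicity. All algorithms are deterministic. The lower bounds hold for every initial server and every additive constant. The upper bounds need an additive term of at most one transfer, and none if the object starts at a server of rate $1$.
\begin{enumerate}
\item We prove a lower bound of $2+\frac1{a+b}$ when $a\ge5$ and $b\ge3a$, and when $a\ge8$ and at least two servers have rate $1$. For every system with $a>16$ we prove a lower bound of $2+\frac{1-16/a}{a+b}$ (Section~\ref{sec:lower}).
\item We show that for every $\gamma>2$, the system with rates $1,1,\gamma,\gamma$ has no $2$-competitive algorithm (Section~\ref{sec:lower}). Thus no other algorithm can deliver the guarantee claimed in \cite{wang21,wang23}.
\item We give a $(2+\frac1{a+b})$-competitive algorithm, which matches the first two bounds, and a $\frac73$-competitive algorithm. Both work for arbitrary rates. The first is $2$-competitive if at most one server has rate above $1$, as in the lower bound instance of \cite{source} (Section~\ref{sec:alg}).
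\end{enumerate}

\section{Problem Definition}

We use the model of \cite{source}. A \emph{system} consists of servers $s_1,\dots,s_n$ with storage cost rates $0<\mu_1\le\dots\le\mu_n$. A copy at $s_i$ costs $\mu_i$ per time unit. A transfer from a server with a copy creates a copy at another server and costs $\lambda$. Deletion is free, but some copy must exist at all times. By rescaling cost and time, we assume that $\lambda=\mu_1=1$.

The only initial copy is at a server $s_g$, where we place a dummy request at time $0$. Further requests arise at times $0<t_1<\dots<t_m$. Each needs a copy at its server, which may be fetched at that moment. Costs are counted until the last request is served. A strategy takes finitely many actions in any bounded period. We write $\On$ for the cost of an online algorithm and $\Opt$ for the optimal offline cost.

An algorithm is \emph{$c$-competitive} if $\On\le c\cdot\Opt+C$ for a constant $C$ that does not depend on the request sequence. The \emph{long-run ratio} $\rho$ of a system is the infimum of the values $c$ attained by deterministic algorithms. A server is \emph{cheap} if its rate is $1$, and \emph{expensive} otherwise. Table~\ref{tab} lists the remaining notation. Statements involving $a$ and $b$ assume that there are at least two expensive servers.

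\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|c|l|}
\hline
$k$ & the number of cheap servers\\
$A,B$ & two expensive servers with the smallest rates\\
$a\le b$ & the rates of $A$ and $B$\\
$\gamma$ & the ratio $\mu_n/\mu_1$\\
$u^+$ & $\max\{u,0\}$\\
\hline
\end{tabular}
\end{table}

\section{Revisiting Algorithms with a Permanent Copy}\label{sec:perm}

We begin with algorithms that always keep a copy at $s_1$, like the benchmark in \cite{source}. This case explains the form of our bounds. The following conventions apply to all our adversaries.

Fix an algorithm and a small $\epsilon>0$. The adversary watches the set of servers that hold copies, as it stands after all actions of the current instant. When it decides at time $t$ to make a request, it issues the request at time $t+\epsilon$ and resumes watching once the request is served. We call $(t,t+\epsilon]$ a \emph{pause}. If the requested server had no copy at time $t$, the algorithm pays for a transfer into it during the pause.

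We measure time by a clock that stops during pauses, and we ignore the algorithm's storage cost in pauses. Several requests may thus share a clock time. Offline strategies are described in clock time. At each clock time they perform their transfers first, then serve all requests, and then delete copies. Running such a strategy in real time adds at most $\epsilon M$ per request, where $M=\sum_i\mu_i$.

\begin{Proposition}\label{prop:adv}
Suppose that for every $\epsilon>0$ there is an adversary against a given algorithm for which one of the following holds.
\begin{enumerate}
\item[(a)] It makes finitely many requests, after which the algorithm pays at least $c$ per time unit forever.
\item[(b)] It makes infinitely many requests, and there is a constant $C$ such that infinitely many prefixes satisfy $\On\ge c\cdot\Off-C$ and $m\le2\cdot\On+3$. Here $m$ is the length of the prefix and $\Off$ is the clock-time cost of some offline strategy for it.
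\end{enumerate}
Then the algorithm is not $c'$-competitive for any $c'<c$.
\end{Proposition}
\begin{proof}
In case (a), append a request at $s_1$ at a late time $t$. Then $\On\ge ct-O(1)$ and $\Opt\le t+O(1)$. In case (b), $\On$ tends to infinity along the prefixes, and $\Opt\le\Off+\epsilon Mm\le(\frac1c+2\epsilon M)\On+O(1)$. In both cases, $c'$-competitiveness implies $c'(\frac1c+2\epsilon M)\ge1$. Let $\epsilon\to0$.
\end{proof}

Our offline strategies start with copies at two specified servers. Creating them costs at most $2$, which we absorb into $C$.

\begin{Theorem}\label{thm:perm}
Let $n\ge3$. An algorithm that always keeps a copy at $s_1$ has competitive ratio at least $2+\frac1{\mu_2+\mu_3}$.
\end{Theorem}
\begin{proof}
The adversary makes a request at $s_2$ or $s_3$ whenever that server has no copy. If the requests stop, the algorithm pays at least $3$ per time unit. Otherwise, consider a prefix ending at clock time $t$, with $N_2$ requests at $s_2$ and $N_3$ at $s_3$. With $x=\frac1{\mu_2+\mu_3}$,
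\[
\On\ge(1+\mu_2+\mu_3)t+N_2+N_3=(\mu_2t+N_3)+(\mu_3t+N_2)+x\cdot(\mu_2+\mu_3)t.
\]
On the right are the costs of three offline strategies, with weights $1$, $1$ and $x$. The first keeps a copy at $s_2$ and serves $s_3$ by transfers, the second does the reverse, and the third keeps both copies. The best of them satisfies $\On\ge(2+x)\Off$, so Proposition~\ref{prop:adv} applies.
\end{proof}

The same argument on $s_1$ and $s_2$, without the third strategy, applies to every algorithm. It recovers the lower bound of \cite{wang21,wang23} in the form $\rho\ge2$ for $n\ge2$.

\section{Lower Bounds on Competitiveness}\label{sec:lower}

A general algorithm may delete its cheap copy, and so avoid the term that pays for the third strategy above. We give two adversaries that make it repay the saving.

Let $Q$ be a set containing $s_1$ and all servers at which the adversary makes requests. We may assume that the algorithm stores copies only in $Q$. Indeed, it can hold a copy at $s_1$ whenever it would have held one outside $Q$. This adds no cost, apart from at most one initial transfer.

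\subsection{Well-Separated Rates}

\begin{Theorem}\label{thm:sep}
If $b\ge3a$, then
\[
\rho\ge2+\frac{\min\{1,(a-1)/4\}}{a+b}.
\]
\end{Theorem}
\begin{proof}
Let $\theta=\min\{1,\frac{a-1}4\}$, $x=\frac\theta{a+b}$, $c=2+x$ and $Q=\{s_1,A,B\}$. The adversary always follows the first applicable rule below.
\begin{itemize}
\item If $s_1$ has a copy and $A$ has none, make a request at $A$.
\item If $B$ has no copy, make a request at $B$.
\item Otherwise, wait.
\end{itemize}
Each request forces a transfer. While the clock runs, the set of servers with copies is $\{s_1,A,B\}$, $\{A,B\}$ or $\{B\}$. If the requests stop, the algorithm pays at least $b>3>c$ per time unit. So assume that they do not stop.

An \emph{exposed period} lasts from a moment when the adversary finds $s_1$ without a copy until it next finds $s_1$ with one. A \emph{lonely period} lasts from a moment when it finds the set $\{B\}$ until it next finds another set. We take both kinds of period to be maximal. No request at $A$ is made inside an exposed period. Each lonely period lies in an exposed period and has no request inside it. It ends in one of two ways.
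\begin{itemize}
\item It ends \emph{voluntarily} if $A$ now has a copy. The algorithm has then made a transfer into $A$ outside all pauses.
\item Otherwise $s_1$ has a copy and $A$ has none. The exposed period ends as well, and a request at $A$ follows at the same clock time. We call this ending \emph{forced}.
\end{itemize}

Consider a prefix ending at clock time $t$, with $N_A$ requests at $A$ and $N_B$ at $B$. Let $L_i$ be the lengths of its exposed periods, and let $E$ of them be finished. At most one is unfinished. Let $v_j$ be the lengths of its lonely periods, all of which are finished. Let $V$ of them end voluntarily. At most $E$ have forced endings. Each finished exposed period requires a transfer into $s_1$, so
\begin{equation}\label{eq:on}
\On\ge(a+b)t-a\sum_jv_j+\Big(t-\sum_iL_i\Big)+N_A+N_B+E+V.
\end{equation}

We now improve two of the offline strategies of Theorem~\ref{thm:perm}. The strategy that keeps $A$ can spend an exposed period at $s_1$, at the price of two transfers. Doing so whenever it helps gives the cost
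\[
P_A=at+N_B-\sum_i\big((a-1)L_i-2\big)^+.
\]
The strategy that keeps $B$ can spend a lonely period at $A$, also at the price of two transfers. If the ending is forced, it saves the transfer for the ensuing request at $A$. Put $\delta_j=1$ for a forced ending and $\delta_j=2$ for a voluntary one. This gives the cost
\[
P_B=bt+N_A-\sum_j\big((b-a)v_j-\delta_j\big)^+.
\]
Keeping both copies costs $(a+b)t$. The best of the three strategies therefore satisfies $c\cdot\Off\le P_A+P_B+\theta t$. Since $t-\sum_iL_i\ge\theta(t-\sum_iL_i)$, inequality \eqref{eq:on} yields
\[
\On-c\cdot\Off\ge E+V-\sum_i\Big[\theta L_i-\big((a-1)L_i-2\big)^+\Big]-\sum_j\Big[av_j-\big((b-a)v_j-\delta_j\big)^+\Big].
\]
Each term of the first sum is at most $\frac12$, because $\theta\le\frac{a-1}4$. The $j$-th term of the second sum is at most $\frac{\delta_j}2$, because $b-a\ge2a$. Hence
\[
\On-c\cdot\Off\ge E+V-\frac{E+1}2-\frac E2-V=-\frac12,
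\]
and Proposition~\ref{prop:adv} applies.
\end{proof}

\subsection{Rates That May Be Close}

When $b$ is close to $a$, the detour through $A$ saves too little. The next adversary also makes requests at cheap servers.

\begin{Theorem}\label{thm:close}
Let $\kappa=\min\{k,2\}$. Let $x>0$ satisfy $\theta:=(a+b)x\le1$, and put $\eta=\frac{1-\theta}{1+x+\theta}$. If
\begin{equation}\label{eq:cond}
\kappa-1+\eta\ge8x+\frac4a,
\end{equation}
then $\rho\ge2+x$.
\end{Theorem}

Put $c=2+x$ and $\sigma=\frac1{1+x+\theta}$. The left side of \eqref{eq:cond} is at most $2$. Thus $x<\frac14$ and $a\ge\frac2{1-4x}>c$. Let $Q$ consist of $A$, $B$ and the cheap servers.

\subsubsection{The Adversary}

The adversary makes one request at each of $A$ and $B$, and then plays in phases. A phase has two stages, followed by closing requests that always include $A$ and $B$. If they also include a cheap server, the next phase is called \emph{primed}, and in it we denote that server by $F$. Our offline strategy will begin every phase with copies at $A$ and $B$, and at $F$ if the phase is primed. Times are measured from the start of the phase.

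\medskip
\noindent\textbf{Stage 1.} The adversary follows the first applicable rule.
\begin{itemize}
\item If $A$ or $B$ has no copy, make a request there.
\item If some cheap server has a copy, wait.
\item If the phase is primed and the latest request at $F$ was less than $\sigma$ ago, make a request at $F$.
\item Otherwise, end the stage.
\end{itemize}
Let $T$ be the time at which the stage ends. At that moment the algorithm has copies at $A$ and $B$ only.

Let $N_A$ and $N_B$ count the requests at $A$ and $B$ in this stage. Suppose that the last of them is at time $p\le T$ and at server $X$, and let $Y$ be the other of the two servers. If there are none, put $p=0$ and $X=A$. On $[0,p]$, the strategies that keep $A$, keep $B$, and keep both serve these requests at costs at most
\[
ap+N_B,\qquad bp+N_A,\qquad(a+b)p.
\]
All three have a copy at $X$ at time $p$. The two that keep $Y$ also have one at $Y$. Let $w$ be the least of the three values, and let $w+d$ be the lesser of the values of those two strategies. Then $d\ge0$. Give weight $x$ to the strategy that keeps both and weight $1$ to each of the others. We obtain
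\begin{equation}\label{eq:avg}
cw+d\le w+(1+x)(w+d)\le(a+b)p+N_A+N_B+\theta p.
\end{equation}

\noindent\textbf{Stage 2.} Each of $A$ and $B$ has a \emph{counter}. At time $p$, the counter of $X$ is $0$ and that of $Y$ is $d$. From time $p$ on, a counter grows at the storage rate of its server, and a request at that server resets it to $0$. It measures what the offline strategy would pay to serve the next request there from a retained copy.

Both servers are initially \emph{live}. Whenever a live server has no copy, the adversary reads its counter. If the value is at most $1-x$, it makes a request there. Otherwise it \emph{retires} the server for the rest of the stage. The stage ends as soon as both servers are retired and the algorithm has no expensive copy.

Let $H_1,H_2>1-x$ be the counter values at the first and second retirement. Let $q$ be the time of the second retirement, and let $e\ge q$ be the time at which the stage ends.

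\medskip
\noindent\textbf{Closing requests.} The phase is \emph{short} if $H_2\le2-4x$ and the algorithm has no expensive copy at the moment of the second retirement. In this case the adversary makes requests at $A$ and $B$.

Otherwise the phase is \emph{long}. The adversary makes a request at a cheap server, choosing one without a copy if possible. It then makes requests at $A$ and $B$.

\subsubsection{The Cost of a Phase}

Let $f$ be the time of the last Stage~1 request at $F$, or $0$ if there is none. Let $p'$ be the time of the last Stage~2 request, or $p$ if there is none. Let $D$ be the sum of the counter values at the Stage~2 requests.

\begin{Proposition}\label{prop:off}
There is an offline strategy of cost at most $f+w+D$ that serves the requests of both stages and has a copy throughout $[0,p']$. There is also one of cost at most $f+w+D+H_2$ that, in addition, holds the second retired server throughout $[p,q]$.
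\end{Proposition}
\begin{proof}
Keep $F$ during $[0,f]$ if the phase is primed. On $[0,p]$, use the strategy of value $w+d$ if the copy at $Y$ is to be retained into Stage~2, and the strategy of value $w$ otherwise. From time $p$, keep each of $A$ and $B$ until its last Stage~2 request, if any. By the definition of the counters, this storage, together with $d$ if it is incurred, costs exactly $D$. Keeping the second retired server until $q$ adds its final counter value $H_2$.
\end{proof}

Define the \emph{basic cost} of the algorithm as the sum of three items: its storage at cheap servers in Stage~1, its storage at $A$ and $B$ until their respective retirements, and one transfer for each request of the two stages. Let $\pi=1$ if the phase is primed, and $\pi=0$ otherwise.

\begin{Proposition}\label{prop:basic}
The basic cost is at least $c(f+w+D)+H_1+H_2+\pi\eta$.
\end{Proposition}
\begin{proof}
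The algorithm has a cheap copy whenever the clock runs in Stage~1. In a primed phase, the rules imply that there are at least $f/\sigma$ requests at $F$ and that $T\ge f+\sigma$. So the basic cost at cheap servers is at least
\[
T+\frac f\sigma\ge\theta T+(1-\theta)(f+\sigma)+(1+x+\theta)f=\theta T+cf+\eta.
\]
In an unprimed phase, $f=0$ and this cost is at least $T\ge\theta T$.

The storage at $A$ and $B$ up to time $p$ and the Stage~1 requests there cost $(a+b)p+N_A+N_B$. By \eqref{eq:avg}, this is at least $cw+d-\theta p$. From time $p$ until its retirement, each of $A$ and $B$ has a copy whenever the clock runs. This storage equals the total growth of the counters, which is $D+H_1+H_2-d$. Finally, a Stage~2 request with counter value $\ell\le1-x$ forces a transfer of cost $1\ge(1+x)\ell$. These transfers cost at least $(1+x)D$. Add the four contributions and use $p\le T$.
\end{proof}

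We now compare the costs of a complete phase. By its \emph{gain} we mean the algorithm's cost minus $c$ times the offline cost.

\medskip
\noindent\textbf{Short Case.} The algorithm has no cheap copy at the end of Stage~1, and no expensive copy at the end of Stage~2. Beyond the basic cost, it therefore pays for a transfer into a cheap server, and for two transfers to serve the closing requests. We use the second strategy of Proposition~\ref{prop:off}, which needs one more transfer at time $e=q$. The gain is at least
\[
\pi\eta+H_1+H_2+3-c(H_2+1)\ge\pi\eta+2-2x-(1+x)(2-4x)\ge\pi\eta.
\]

\noindent\textbf{Long Case.} If the algorithm has no expensive copy at the second retirement, put $\tau=H_2$. Then $e=q$ and $\tau>2-4x$. Otherwise, it has recreated a copy at the first retired server. This transfer is not part of the basic cost, and neither is the storage of at least $a(e-q)$ during $[q,e]$. In this case put $\tau=H_2+1+a(e-q)>2-x$.

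The counter of the second retired server has grown without a reset since time $p'$, so $H_2\ge a(q-p')$. In both cases, therefore,
\[
\tau>2-4x\qquad\text{and}\qquad e-p'\le\tau/a.
\]
Between the end of Stage~1 and the end of the phase, at least $\kappa$ distinct cheap servers receive transfers. This follows from the choice of the closing cheap server. The closing requests at $A$ and $B$ force two further transfers. Hence the algorithm pays at least
\[
c(f+w+D)+\pi\eta+H_1+\tau+\kappa+2.
\]

We use the first strategy of Proposition~\ref{prop:off}. At time $p'$, it transfers the object to the closing cheap server. It keeps that copy until time $e$, and then transfers to $A$ and $B$. This adds at most $3+\tau/a$. Since $c<a$ and $(2-4x)c\le4$, the gain is at least
\begin{align*}
\pi\eta+(1-x)+\tau+\kappa+2-c\Big(3+\frac\tau a\Big)
&\ge\pi\eta+\kappa-3-4x+(2-4x)\Big(1-\frac ca\Big)\\
&\ge\pi\eta+\kappa-1-8x-\frac4a\\
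&\ge\pi\eta-\eta,
\end{align*}
where the last step is \eqref{eq:cond}.

In both cases, the offline strategy ends with the copies required for the next phase.

\subsubsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:close}]
Every request forces its own transfer, except possibly the two opening requests and one closing request per phase. Hence $m\le2\cdot\On+3$ for every prefix. We check the other conditions of Proposition~\ref{prop:adv}.

Suppose that infinitely many phases are completed. A phase is primed exactly when its predecessor is long. So the gains of any initial run of phases sum to at least $-\eta$, and (b) holds.

Now suppose that some phase never ends. If it contains infinitely many requests at $A$ or $B$, cut the sequence just after any one of them. Define the quantities above for the truncated phase, with $T=p$ and $D=0$ if the cut is in Stage~1. The first strategy of Proposition~\ref{prop:off} serves the truncated phase at cost at most $f+w+D$. The proof of Proposition~\ref{prop:basic} shows that the algorithm pays at least $c(f+w+D)$. The only changes are to use $T\ge f$ in place of $T\ge f+\sigma$, and to bound the growth of the counters below by $D-d$. So (b) holds again.

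In the remaining case, all requests after some point are at $F$, if there are any. The algorithm has an expensive copy whenever the clock runs, so it pays at least $a>c$ per time unit. An offline strategy can settle at a cheap server, namely $F$ if the phase is primed, and pay $1$ per time unit. Thus (a) holds if the requests stop, and (b) holds otherwise.
\end{proof}

\begin{Corollary}\label{cor:lower}
The following bounds hold.
\begin{enumerate}
\item[(i)] If $k\ge2$ and $a\ge8$, then $\rho\ge2+\frac1{a+b}$.
\item[(ii)] If $a>16$, then $\rho\ge2+\frac{1-16/a}{a+b}$.
\item[(iii)] If $a>4$, or if $k\ge2$ and $a>2$, then $\rho>2$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Since $x\le\frac1{2a}$, the right side of \eqref{eq:cond} is at most $8/a$. For (i), take $\theta=1$, which makes the left side $1$. For (ii), take $\theta=1-16/a$. Then $1+x+\theta\le2$, so $\eta\ge8/a$. For (iii), let $x\to0$. The left side tends to $\kappa$ and the right side to $4/a<\kappa$, so \eqref{eq:cond} holds for some $x>0$.
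\end{proof}

\section{Our Online Algorithms and Analysis}\label{sec:alg}

The bound of Theorem~\ref{thm:perm} arises when two servers are busy and a third copy is idle. To match it, an algorithm must do no worse when only one server is busy. Every offline strategy pays at least $1$ per time unit just to preserve the object. A lone copy of rate $\mu_i$ should therefore be treated as costing only $\mu_i-1$, and be kept longer than the usual break-even time $1/\mu_i$.

\subsection{Proposed Online Algorithms}

Both algorithms manage \emph{regular copies} in the same way. Each server has a credit, initially $0$. Every request, including the dummy request, sets the credit of its server to $1$. A server is \emph{active} while its credit is positive, and it then holds a regular copy. Let $S(t)$ be the set of active servers, and define
\[
y(t)=\begin{cases}1&\text{if }|S(t)|\le1,\\0&\text{otherwise,}\end{cases}
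\qquad
z_i(t)=\begin{cases}\mu_i-y(t)&\text{if }s_i\in S(t),\\0&\text{otherwise.}\end{cases}
\]
The credit of $s_i$ drains at rate $z_i(t)\ge0$. When it reaches $0$, the server \emph{expires} and its copy is deleted, unless a rule below retains it. Expirations are processed before a request at the same instant. If several servers expire together, any of them may be regarded as the last.

At any time, certain servers are \emph{eligible}. Exactly when no eligible server is active, the algorithm holds one \emph{spare copy}, at an eligible server. At the next request at an eligible server, the spare copy becomes regular if it is at that server. Otherwise it is deleted after the request is served. If $s_g$ is not eligible at time $0$, an \emph{initial transfer} creates a spare copy at $s_1$.

\medskip
\noindent\textbf{Algorithm 1.} The eligible servers are the cheap ones. When the last active eligible server expires, its copy becomes the spare copy.

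\medskip
\noindent\textbf{Algorithm 2.} The algorithm cycles through modes $1,2,3$, starting in mode $1$. In mode $j$, a server is eligible if its rate is below $K_j$, where
\[
K_1=\tfrac32,\qquad K_2=\tfrac94,\qquad K_3=\infty.
\]
A mode ends when an eligible server expires and leaves no eligible server active.
\begin{itemize}
\item At the end of mode $1$ or $2$, the expiring copy becomes the spare copy of the next mode. It is deleted instead if a server eligible in the next mode is already active.
\item At the end of mode $3$, the expiring copy is moved to $s_1$ and becomes the spare copy of mode $1$.
\end{itemize}

Both algorithms are feasible, since there is always an active eligible server or a spare copy.

\subsection{Preliminaries: Allocation of Online Cost}

Fix $c=2+x$ with $x\ge0$. Define the \emph{surplus rate}
\begin{equation}\label{eq:I}
I(t)=c\Big(y+\sum_iz_i\Big)-\sum_{s_i\in S}(\mu_i+z_i)=
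\begin{cases}
c&\text{if }S=\emptyset,\\
1+x\mu_i&\text{if }S=\{s_i\},\\
x\sum_{s_i\in S}\mu_i&\text{if }|S|\ge2.
\end{cases}
\end{equation}
In particular, $I\ge x\sum_iz_i\ge0$. Let $\Spare$ be the storage cost of spare copies plus the cost of the transfers made to create them. All integrals below are over $[0,t_m]$.

\begin{Proposition}\label{prop:alloc}
$\On\le c\cdot\Opt+\Spare-\int I$.
\end{Proposition}
\begin{proof}
A \emph{gap} is the period between two consecutive requests at one server, including the dummy request. Let $G$ be the total credit drained during gaps. Let $U$ be the total credit drained at servers after their last requests, so that $G+U=\int\sum_iz_i$. Let $N$ be the number of servers other than $s_g$ that receive a request. Only these servers and $s_g$ contribute to $U$. Each contributes at most $1$, and the server of the final request contributes $0$. Hence $\Delta:=N-U\ge0$.

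Consider any offline strategy, and let $O(t)\ne\emptyset$ be the set of servers where it has copies. Since $\mu_i\ge y+z_i$ for every server, its storage rate is at least $y+\sum_{s_i\in O(t)}z_i$. If it holds $s_i$ throughout a gap of $s_i$, the term $z_i$ accounts for the credit drained in that gap. Otherwise it makes a transfer into $s_i$ during the gap, and the cost $1$ of this transfer is at least the credit drained. It makes $N$ further transfers to serve first requests. Therefore
\[
\Opt\ge\int y+G+N=\int\Big(y+\sum_iz_i\Big)+\Delta.
\]

The online algorithm needs a transfer for a request only if it is one of these $N$ first requests, or if a full unit of credit was drained in the preceding gap. Therefore
\[
\On\le\int\sum_{s_i\in S}\mu_i+G+N+\Spare=\int\sum_{s_i\in S}(\mu_i+z_i)+\Delta+\Spare.
\]
The claim follows from \eqref{eq:I} and $\Delta\le c\Delta$.
\end{proof}

\subsection{Competitive Analysis}

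It remains to pay for the spare copies out of the surplus. Let $\chi=0$ if $s_g$ is cheap, and $\chi=1$ otherwise. The initial transfer, if there is one, costs at most $\chi$.

\begin{Theorem}\label{thm:alg1}
Algorithm~1 satisfies $\On\le(2+\frac1{a+b})\Opt+\chi$. If there is at most one expensive server, it satisfies $\On\le2\cdot\Opt+\chi$.
\end{Theorem}
\begin{proof}
Take $x=\frac1{a+b}$, or $x=0$ if there is at most one expensive server. The spare copy has rate $1$. While it exists, all active servers are expensive, so \eqref{eq:I} gives $I\ge1$. Only the initial transfer is ever made to create a spare copy. Hence $\Spare\le\int I+\chi$, and Proposition~\ref{prop:alloc} applies.
\end{proof}

If $s_1$ alone is made eligible, the same proof gives the ratio $2+\frac1{\mu_2+\mu_3}$ for $n\ge3$. So Theorem~\ref{thm:perm} is tight for all rates.

\begin{Theorem}\label{thm:alg2}
In every system, Algorithm~2 satisfies $\On\le\frac73\Opt+\chi$.
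\end{Theorem}
\begin{proof}
Take $x=\frac13$. We pay for spare storage with the surplus earned while a spare copy exists. We pay for the moves to $s_1$ with the surplus earned at other times.

\medskip
\noindent\textbf{Storage.} Suppose that a spare copy exists in mode $j$. Its rate is at most $K_{j-1}$, where $K_0=1$, and every active server has rate at least $K_j$. If $S=\emptyset$, then $I=\frac73\ge K_{j-1}$. Otherwise $j\le2$, and
\[
I\ge\min\Big\{1+\frac{K_j}3,\ \frac{2K_j}3\Big\}=\frac{2K_j}3=K_{j-1}.
\]

\noindent\textbf{Moves.} Each completed cycle of three modes has at most one move. Fix such a cycle. Let $u_j$ be the server whose expiration ends mode $j$. Let $J_j$ be the period from the latest request at $u_j$ to that expiration. Server $u_j$ drains exactly one unit of credit during $J_j$. We claim that $J_j$ lies within the cycle and that no spare copy exists during it.

If $J_j$ begins in mode $j$, the claim holds because $u_j$ is eligible and active throughout $J_j$. This is always the case for $j=1$, since no server is active when a cycle begins.

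Suppose that $j\ge2$ and that $J_j$ begins before mode $j$. Then $u_j$ is still active when mode $j-1$ ends, so it was not eligible in that mode. Its rate thus exceeds that of $u_{j-1}$, and it drains faster whenever both are active. If $J_j$ contained $J_{j-1}$, then $u_j$ would drain more than one unit during $J_j$, which is impossible. So $J_j$ begins inside $J_{j-1}$. The claim holds by induction for the part of $J_j$ inside $J_{j-1}$. It holds for the rest because $u_j$ is then eligible and active.

The three periods end at different times, so no drained credit is counted twice. Thus at least $3$ units are drained in the cycle while no spare copy exists. As $I\ge\frac13\sum_iz_i$, the surplus earned at those times is at least $1$, which pays for the move.

Hence $\Spare\le\int I+\chi$, and Proposition~\ref{prop:alloc} applies.
\end{proof}

\subsection{Tightness}

\begin{Theorem}\label{thm:main}
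If $a\ge5$ and $b\ge3a$, or if $a\ge8$ and $k\ge2$, then
\[
\rho=2+\frac1{a+b},
\]
and Algorithm~1 attains this ratio. When $s_g$ is cheap, this is also the optimal ratio with no additive constant. Over all systems, $\frac{33}{16}\le\sup\rho\le\frac73$.
\end{Theorem}
\begin{proof}
Combine Theorem~\ref{thm:sep} and Corollary~\ref{cor:lower}(i) with Theorem~\ref{thm:alg1}. The rates $1,1,8,8$ give $\rho=\frac{33}{16}$, and Theorem~\ref{thm:alg2} bounds the supremum from above.
\end{proof}

For example, three servers with rates $1,5,15$ have $\rho=\frac{41}{20}$, and adding servers of higher rates does not change this value. Every two-server system has $\rho=2$, by Theorem~\ref{thm:alg1} and the remark after Theorem~\ref{thm:perm}. So three servers are needed to exceed $2$ in the long run.

The rates $1,1,\gamma,\gamma$ show that $\rho$ is not monotone in $\gamma$. It equals $2$ for $\gamma\le2$, by the upper bound of \cite{source}. It exceeds $2$ for every $\gamma>2$, by Corollary~\ref{cor:lower}(iii). For $\gamma\ge8$ it equals $2+\frac1{2\gamma}$, which decreases to $2$.

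\section{Concluding Remarks}

We have determined the long-run ratio of deterministic replication for the two families of systems in Theorem~\ref{thm:main}. In both, it depends only on the lowest rate and the rates of the two least costly expensive servers, and it is optimal never to be without a cheap copy. In general, the ratio $3$ can be lowered to $\frac73$ at the price of one initial transfer, but it cannot be lowered to $2$ for all systems with any given $\gamma>2$.

We have not determined the supremum of $\rho$ within $[\frac{33}{16},\frac73]$. The exact ratio also remains open for small $a$, and for systems with a single cheap server and $b<3a$. For the latter, when $a>16$, our lower bound on $\rho-2$ is $1-16/a$ times our upper bound.

\end{document}
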